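# The price of chase termination

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard chase terminates on more sets of tuple generating dependencies than the semi-oblivious chase, but it evaluates the head of a dependency before every step. We ask whether termination really requires this expense. We consider variations that examine each trigger once and let a deterministic test, which sees the whole history, decide whether to fire it. The test may fire redundant triggers but may not skip needed ones. Termination is required on all instances and under all fair orders.

We show that some polynomial-time test terminates on the same sets as the standard chase if and only if $k$-clique can be decided in time $O(n^c)$ with $c$ independent of $k$, that is, if and only if W[1] collapses to nonuniform FPT. Behind this is an unconditional result. For every constant-free Boolean conjunctive query $q$ there is a terminating set for which preserving termination has exactly the time exponent of evaluating $q$. In contrast, one almost linear test suffices for all c-stratified sets and all terminating guarded sets. Finally, for the class of sets that terminate on some branch, no computable time bound suffices for choosing the next standard chase step.

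**Keywords:** Chase, Termination, Parameterized complexity

## 1 Introduction

The chase repairs an instance by firing tuple generating dependencies (tgds), and its variations differ in which triggers they skip. The oblivious chase [3] skips none. The semi-oblivious chase [15] skips a trigger when an equivalent one has been fired. The standard chase [8] skips every trigger whose head already holds, which it finds out by evaluating a conjunctive query. Grahne and Onet [11] placed these variations and the core chase [7] in a hierarchy of termination classes,

$$\mathsf{CT}^{\sf obl}_{\forall\forall}\subset\mathsf{CT}^{\sf sobl}_{\forall\forall}\subset\mathsf{CT}^{\sf std}_{\forall\forall}\subset\mathsf{CT}^{\sf std}_{\forall\exists}\subset\mathsf{CT}^{\sf core}_{\forall\forall}.$$

They also showed that finding an applicable step is NP-complete for the first two variations and $\Sigma^p_2$-complete for the standard chase. They read the two facts as a trade-off, in which a cheaper step is paid for with less termination.

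This is an observation about four particular algorithms, and a fifth might escape it. As an example consider

$$\mathit{Flight}(x,y)\rightarrow\exists z\;\mathit{Flight}(y,z),\mathit{Flight}(z,y).\tag{1}$$

On $\{\mathit{Flight}(a,b)\}$ the semi-oblivious chase runs forever, while the standard chase stops after one step. No search through the instance is needed to stop, since a look at the two tuples just added is enough.

There is also a general reason to hope for a cheap variation. A set in $\mathsf{CT}^{\sf std}_{\forall\forall}$ terminates on *every* instance, so it recovers from any finite number of redundant steps. A test for redundancy may therefore make mistakes, as long as it stops making them. This raises the following question.

- Is there a chase variation with a polynomial-time test that terminates on all of $\mathsf{CT}^{\sf std}_{\forall\forall}$?

The answer is governed by the following statement.

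> **(K)** There is a constant $c$ such that, for every $k$, some algorithm decides in time $O(n^c)$ whether a graph with $n$ vertices has a $k$-clique.

Statement (K) follows from FPT = W[1], and it is false under the exponential time hypothesis. We allow tests that see the whole history, but they must settle each trigger when it is presented and cannot delete tuples. We show the following.

- A polynomial-time test with termination class $\mathsf{CT}^{\sf std}_{\forall\forall}$ exists if and only if (K) holds (Theorem 2).
- For every constant-free Boolean conjunctive query $q$ there is a set $\Sigma_q\in\mathsf{CT}^{\sf std}_{\forall\forall}$ such that every test that keeps $\Sigma_q$ terminating evaluates $q$. The two tasks have the same time exponent (Theorem 1).

The table summarizes our results for the whole hierarchy. Here $N$ is the size of the history, and a scheduler is an algorithm that picks the next standard chase step.

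| Sets of tgds | Cost of termination |
|---|---|
| $\mathsf{CT}^{\sf sobl}_{\forall\forall}$, c-stratified sets, guarded sets in $\mathsf{CT}^{\sf std}_{\forall\forall}$ | one test with time $O(N^{1+\varepsilon})$ |
| $\mathsf{CT}^{\sf std}_{\forall\forall}$ | a polynomial test for each set; one for all sets iff (K) |
| $\mathsf{CT}^{\sf std}_{\forall\exists}$ | a computable scheduler for each set; no common computable time bound |
| $\mathsf{CT}^{\sf core}_{\forall\forall}$ | out of reach without deletion |

The closest earlier work is [11], which bounds the cost of the *exact* test. The existing variations are compared experimentally in [1], and the library of [10] treats them as instances of an abstract skipping condition. We know of no lower bound on the cost of inexact tests. For termination on some branch, Carral et al. [5] showed that one particular strategy, Datalog-first, can miss the terminating branch. Theorem 5 shows this for all strategies within any given computable time bound.

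We borrow several techniques. The emergency brake is due to Krötzsch, Marx and Rudolph [13], and Carral et al. [4] use an infinite succession of brakes, as we do. Lemma 4 follows the pattern of the locking sequence argument of Blum and Blum [2]. The upper bound in Theorem 2 uses Levin's universal search [14].

### Paper outline

Section 2 fixes notation, and Section 3 defines the variation given by a test. Section 4 contains the reduction and the main theorems. Section 5 treats classes for which a cheap test suffices, and Section 6 the two largest classes. Section 7 concludes.

## 2 Preliminaries

**Instances and tgds.** An instance is a finite set of atoms over constants and nulls. A tgd has the form $\alpha(\bar x,\bar y)\rightarrow\exists\bar z\,\beta(\bar x,\bar z)$, where the body $\alpha$ and the head $\beta$ are conjunctions of atoms. As in [11], tgds may contain constants and the body may be empty. A tgd is *full* if $\bar z$ is empty, and *guarded* if some body atom contains all body variables. Sets of tgds are finite.

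**The chase.** A *trigger* on $I$ is a pair $(\xi,h)$ with $h(\alpha)\subseteq I$. A *witness* for it is an extension $h'$ of $h$ with $h'(\beta)\subseteq I$. The trigger is *active* if it has no witness. *Firing* it adds the head, with fresh nulls for $\bar z$. Two triggers of the same tgd are *equivalent* if they agree on $\bar x$.

A *standard* sequence fires only active triggers. It is *fair* if every trigger that appears eventually has a witness. We have $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\forall}$ if no instance admits an infinite fair standard sequence. We have $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\exists}$ if from every instance some finite standard sequence reaches an instance without active triggers.

A *semi-oblivious* sequence fires pairwise inequivalent triggers, and $\Sigma\in\mathsf{CT}^{\sf sobl}_{\forall\forall}$ if all such sequences are finite. Every weakly acyclic set [8] has this property [15].

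**Complexity.** Time is measured on random access machines, and logarithmic factors will not matter. For a Boolean conjunctive query $q$, let $\mathrm{exponent}(q)$ be the infimum of the $c\ge1$ such that $D\models q$ can be decided in time $O(\|D\|^c)$, where $\|D\|$ is the size of the instance $D$. The query

$$q_k=\exists x_1\dots x_k\bigwedge_{i<j}E(x_i,x_j)$$

expresses $k$-clique on loop-free graphs.

The 3-colourability of a graph with $n$ vertices reduces to $k$-clique on at most $k\cdot3^{\lceil n/k\rceil}$ vertices. So (K) would put 3-colourability in time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, which the exponential time hypothesis excludes [12].

## 3 Chase variations given by tests

A *run* with $\Sigma$ starts from an instance $I_0$ and repeatedly *examines* a trigger on the current instance. An examined trigger is either fired or discarded, and it is never examined again. A trigger that has not been examined is *pending*. The run is *fair* if every trigger that appears is eventually examined.

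The *log* of a finite run lists $I_0$, the examined triggers, the decisions, and the instantiated heads of the fired triggers. Nulls are numbered consecutively.

**Definition 1.** A *test* is a deterministic algorithm that receives $\Sigma$, a log and a pending trigger, and answers "fire" or "discard". It must be *sound*: it discards only triggers that have a witness in the current instance. A $T$-run is a run whose decisions are those of the test $T$. The class $\mathsf{CT}^T_{\forall\forall}$ consists of the sets $\Sigma$ all of whose fair $T$-runs, on all instances, are finite.

We write $N$ for the size of the input of a test. An examined trigger always has a witness afterwards, so every fair run produces a model of $\Sigma$. A finite instance has finitely many triggers, so an infinite run has infinitely many firings.

The oblivious chase is given by the test that always fires. The semi-oblivious test discards a trigger if an equivalent one has been fired. The *exact* test discards every trigger that has a witness. For a polynomial-time test, deciding whether some pending trigger would be fired is in NP, as it is for the oblivious chase.

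No test does better than the exact one, and finitely many mistakes do no harm.

**Lemma 1.** *Let $T$ be a test.*

1. $\mathsf{CT}^T_{\forall\forall}\subseteq\mathsf{CT}^{\sf std}_{\forall\forall}$.
2. *If $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\forall}$, then in every infinite fair $T$-run with $\Sigma$ infinitely many fired triggers are not active.*

*Proof:* For part 1, let $I_0,I_1,\dots$ be an infinite fair standard sequence, with triggers $\tau_1,\tau_2,\dots$ We build a $T$-run in stages. After stage $i$ its instance $J$ contains $I_i$, up to renaming of nulls, and there is a homomorphism $r:J\to I_i$ that is the identity on $I_i$.

The trigger $\tau_{i+1}$ is active on $J$, because $r$ would carry a witness into $I_i$. So it is pending, and $T$ fires it when we examine it. We extend $r$ by the identity on the new nulls. We then examine each trigger $(\xi,h)$ that is pending at this moment and whose image $(\xi,r\circ h)$ has a witness in $I_{i+1}$. If $T$ fires it, we extend $r$ to the new nulls by that witness. The run is infinite. It is fair, because the image of each of its triggers eventually has a witness.

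For part 2, suppose that from some point on only active triggers are fired. The firings after that point form an infinite standard sequence from the instance then current. This sequence is fair, because every trigger is examined. That contradicts $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\forall}$. ■

In particular the exact test has termination class $\mathsf{CT}^{\sf std}_{\forall\forall}$. For fixed $\Sigma$ it runs in polynomial time, so the following number is finite.

**Definition 2.** For $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\forall}$, let $\mathrm{price}(\Sigma)$ be the infimum of the $c\ge1$ such that $\Sigma\in\mathsf{CT}^T_{\forall\forall}$ for some test $T$ that takes time $O(N^c)$ on inputs with this $\Sigma$.

## 4 The price of the standard chase

### 4.1 The reduction

Putting a hard query into a head is not enough. If a mistake is to cause non-termination, the dependencies must detect it, and they cannot do so by matching the query in an earlier body, since the test would then read the match off the log. So the match must be shown only *after* the decision, together with evidence that it existed *before*.

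Let $q=\exists\bar x\;P_1(\bar x_1),\dots,P_k(\bar x_k)$ be constant-free, where the $P_i$ need not be distinct. For each symbol $P$ of $q$, of arity $r$, take a symbol $P'$ of arity $r+2$. Let $\ast$ be a constant. The set $\Sigma_q$ consists of the following tgds, with one copy of $\xi_1$ and $\xi_2$ for each $P$.

$$\begin{aligned}
\xi_1&=R(s),V(y_1),\dots,V(y_r)\rightarrow P'(s,\bar y,\ast)\\
\xi_2&=P'(s,\bar y,\ast)\rightarrow\exists e\;P'(s,\bar y,e),L(s,e)\\
\xi_3&=R(s)\rightarrow L(s,\ast),C(s,\ast)\\
\xi_4&=L(s,\ast),C(s,\ast)\rightarrow\exists z\,\exists\bar x\;C(s,z),\textstyle\bigwedge_i P_i'(s,\bar x_i,z)\\
\xi_5&=C(s,z),\textstyle\bigwedge_i\big(P_i'(s,\bar x_i,e_i),L(s,e_i)\big)\rightarrow W(s,\ast),U(s,z),\bigwedge_i U(s,e_i)\\
\xi_6&=W(s,\ast),R(\ast),V(\ast)\rightarrow\exists t\;W(s,t),U(s,t),R(t),V(t)\\
\xi_7&=R(s),V(x)\rightarrow S(s,x,\ast)\\
\xi_8&=S(s,x,\ast),V(\ast)\rightarrow\exists y\;S(s,x,y),L(s,y),V(y)
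\end{aligned}$$

The *round* of a trigger is its value for $s$. The round of an atom, other than a $V$-atom, is its first argument. A round $s$ is *closed* once $L(s,\ast)$ is present. In a closed round every trigger of $\xi_2$ and $\xi_8$ has the witness $\ast$.

Intuitively, while a round is open, $\xi_7$ and $\xi_8$ supply values, $\xi_1$ builds an instance over them, and $\xi_2$ issues a fresh null as a *receipt* for each atom. Then $\xi_3$ closes the round, and $\xi_4$, the *challenge*, asks whether the instance satisfies $q$. The tgd $\xi_5$ reveals a match and records in $U$ the receipts and the value of $z$ that it used. Finally $\xi_6$ starts a new round, unless $\ast$ was among these.

Call a round *old* if it occurs in the initial instance, and *new* if it is a null created by $\xi_6$. By induction every round is old or new. All atoms of a new round $s$, except $R(s)$, are added by triggers of round $s$.

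**Lemma 2.** *In a standard sequence with $\Sigma_q$, fair or not, $\xi_6$ is never fired in a new round.*

*Proof:* Let $s$ be new. The body of $\xi_6$ needs $W(s,\ast)$, which only $\xi_5$ can add. Consider the firing that first adds it, and let $z,e_1,\dots,e_k$ and $\bar a_1,\dots,\bar a_k$ be its values.

If one of $z,e_1,\dots,e_k$ is $\ast$, the same firing adds $U(s,\ast)$. The trigger of $\xi_6$ then has the witness $t=\ast$ whenever it exists, so it is never fired.

Suppose that none of them is $\ast$. Then $C(s,z)$ was added by firing $\xi_4$, at a time when $s$ was closed. Each atom $P_i'(s,\bar a_i,e_i)$ was added by $\xi_2$ or by $\xi_4$. It was not added by $\xi_4$, because $L(s,e_i)$ holds and the nulls of $\xi_4$ never enter $L$. So it was added by $\xi_2$, at a time when $s$ was open and $P_i'(s,\bar a_i,\ast)$ was present.

Hence all the atoms $P_i'(s,\bar a_i,\ast)$ were present when $\xi_4$ was fired, and so was $C(s,\ast)$. They form a witness for that trigger, which is impossible in a standard sequence. ■

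**Lemma 3.** $\Sigma_q\in\mathsf{CT}^{\sf std}_{\forall\forall}$.

*Proof:* Consider a fair standard sequence. Each of $\xi_4$ and $\xi_6$ is fired at most once per round. By Lemma 2 there are therefore finitely many rounds.

If $R(s)$ holds, then by fairness $s$ is eventually closed, after which $\xi_8$ is not fired in round $s$. If $R(s)$ never holds, then $\xi_8$ is fired in round $s$ at most once for each initial $S$-atom. So $\xi_8$ is fired finitely often, and $V$ stays finite.

It follows that there are finitely many atoms $P'(s,\bar a,\ast)$, and $\xi_2$ is fired at most once for each. Thus finitely many nulls are created. Every standard step adds an atom, so the sequence is finite. ■

We now turn to an arbitrary test $T$. A finite $T$-run is *ready at* $s\ne\ast$ if

- its instance contains $R(s)$, $V(s)$, $R(\ast)$ and $V(\ast)$,
- it contains no atom of round $s$ other than $R(s)$, and
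- no trigger of round $s$ has been examined.

The empty run on $\{R(\ast),V(\ast),R(a),V(a)\}$ is ready at $a$.

Let $D$ be an instance over the schema of $q$, with $n$ values. To *present* $D$ after a run that is ready at $s$ means to examine the following triggers of round $s$.

1. Examine $\xi_7$ and $\xi_8$ alternately, $n$ times each, starting with $x=s$ and continuing with the null last created. Identify the $n$ new nulls with the values of $D$.
2. For each atom of $D$, examine the corresponding trigger of $\xi_1$ and then that of $\xi_2$.
3. Examine $\xi_3$.

Each of these triggers is active when it is examined, so $T$ has to fire it. The resulting log can therefore be written down without running $T$.

Afterwards the only $C$-atom of round $s$ is $C(s,\ast)$, and the atoms $P'(s,\bar a,\ast)$ form a copy of $D$. Hence the challenge of round $s$ is pending, and it has a witness if and only if $D\models q$.

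**Lemma 4.** *Let $T$ be a test with $\Sigma_q\in\mathsf{CT}^T_{\forall\forall}$. There is a finite $T$-run $\rho$, ready at some $s$, such that for every $D$ the test discards the challenge after $\rho$ and the presentation of $D$ if and only if $D\models q$.*

*Proof:* Say that $D$ *fools* a ready run if $D\models q$ and $T$ fires the challenge after the presentation of $D$. By soundness it suffices to find a ready run that no $D$ fools. Suppose there is none. We construct an infinite fair $T$-run in stages.

Given a run that is ready at $s$, present a fooling $D$ and examine the challenge. It is fired, and adds $C(s,z)$ with a fresh null $z$. Next examine the trigger of $\xi_5$ given by $z$, a match of $q$ in $D$, and the receipts of the matched atoms. It is active, because $W(s,\ast)$ is absent. Firing it does not add $U(s,\ast)$. The trigger of $\xi_6$ is therefore active too. We examine it and obtain a new round $s'$, at which the run is ready.

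To end the stage, examine the oldest pending trigger whose round is not $s'$, if there is one. Whatever $T$ decides, the run stays ready at $s'$.

A trigger that is pending at some time is eligible for this last examination in every later stage, because those stages create their $s'$ afterwards. Only finitely many triggers are older. So every trigger is examined, and the run is infinite and fair, a contradiction. ■

### 4.2 The main theorems

**Theorem 1.** *For every constant-free Boolean conjunctive query $q$ we have $\Sigma_q\in\mathsf{CT}^{\sf std}_{\forall\forall}$ and $\mathrm{price}(\Sigma_q)=\mathrm{exponent}(q)$.*

*Proof:* Membership is Lemma 3. Let $T$ take time $O(N^c)$ and keep $\Sigma_q$ terminating, and fix the run $\rho$ of Lemma 4. To decide $D\models q$, append the presentation of $D$ to the log of $\rho$ and call $T$ once. Since $\rho$ is fixed, the input of $T$ has size quasi-linear in $\|D\|$ and is built in quasi-linear time. Hence $\mathrm{exponent}(q)\le c$.

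For the other inequality we implement the exact test. All heads except that of $\xi_4$ have at most one existential variable, and are checked in quasi-linear time by sorting. For $\xi_4$, group the $P'$-atoms of round $s$ by their last argument $z$, and evaluate $q$ on each group for which $C(s,z)$ holds. If $q$ can be evaluated with exponent $c\ge1$, this takes time $O(N^c)$ up to logarithmic factors. ■

**Theorem 2.** *The following are equivalent.*

1. *There is a polynomial-time test $T$ with $\mathsf{CT}^T_{\forall\forall}=\mathsf{CT}^{\sf std}_{\forall\forall}$.*
2. *The prices of the sets in $\mathsf{CT}^{\sf std}_{\forall\forall}$ are bounded.*
3. *Statement (K) holds.*

*Proof:* Clearly 1 implies 2. By Theorem 1, statement 2 bounds $\mathrm{exponent}(q_k)$ independently of $k$, which gives 3.

Assume (K), with $c\ge2$. We first show that for each fixed $\Sigma$ some program finds a witness, whenever there is one, in time $O(N^{c+2})$. We use the reduction of conjunctive queries to clique [17].

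Let $(\xi,h)$ be a trigger with head atoms $\beta_1,\dots,\beta_k$. Form a graph whose vertices are the pairs $(i,A)$ such that an extension of $h$ maps $\beta_i$ to the atom $A$ of the instance. Join $(i,A)$ and $(j,A')$ if $i\ne j$ and the two extensions agree on their common variables. The graph has at most $kN$ vertices, and its $k$-cliques are the witnesses. We find a clique by deleting vertices one at a time as long as a $k$-clique remains. This takes $O(N)$ calls to the algorithm given by (K).

Now let $T$ run each of the first $N$ programs on its input for $N^{c+3}$ steps. It discards the trigger if one of them outputs a witness, which is easy to verify, and fires it otherwise. This test is sound and takes polynomial time. For each fixed $\Sigma$ it is exact once $N$ is large enough.

Along an infinite run $N$ tends to infinity, so only finitely many fired triggers are not active. By Lemma 1, $\mathsf{CT}^T_{\forall\forall}=\mathsf{CT}^{\sf std}_{\forall\forall}$. ■

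If (K) fails, the trade-off is therefore real, and it has infinitely many levels.

**Corollary 1.** *If (K) fails, then for every polynomial-time test $T$ there is a polynomial-time test $T'$ with $\mathsf{CT}^T_{\forall\forall}\subsetneq\mathsf{CT}^{T'}_{\forall\forall}\subsetneq\mathsf{CT}^{\sf std}_{\forall\forall}$.*

*Proof:* By Theorem 2 and Lemma 1 there is a set $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\forall}\setminus\mathsf{CT}^T_{\forall\forall}$. Let $T'$ be exact on this $\Sigma$ and equal to $T$ on all other sets. Then apply Theorem 2 to $T'$. ■

### 4.3 Variants of the lower bound

For tests written as database queries no hypothesis is needed. A test is *$v$-variable first-order* if for each tgd it discards a trigger exactly when some first-order formula holds in the current instance. The formula has the values of the trigger as parameters and at most $v$ further variables, which may be reused. It may use the order in which the values were created.

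**Corollary 2.** *If $k>8v$, no $v$-variable first-order test keeps $\Sigma_{q_k}$ terminating.*

*Proof:* Suppose one does, and fix $\rho$ as in Lemma 4. Present graphs on $n$ vertices with their edges in lexicographic order. Up to isomorphism, the resulting instances are substructures of one ordered structure with $O(n^2)$ values. Each value and atom of that structure is present either always, or exactly when one particular edge is.

The formula for $\xi_4$ thus unfolds into constant-depth circuits of size $O(n^{2v})$ for $k$-clique. Rossman [18] proved that such circuits need size $\omega(n^{k/4})$. ■

The set $\Sigma_q$ terminates only because of fairness. Under a stronger hypothesis the lower bound holds for sets whose standard chase is always short. Let $\Gamma_k$ consist of $\xi_1,\dots,\xi_6$ for the query $q_k$.

**Theorem 3.**

1. *Every standard sequence with $\Gamma_k$, fair or not, on an instance with $n$ atoms has $O(n^3)$ steps.*
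2. *If some polynomial-time test keeps every $\Gamma_k$ terminating, then there is a $d$ such that, for every $k$ and infinitely many $r$, the $k$-clique problem on $r$ vertices has circuits of size $r^d$.*

*Proof:* By Lemma 2 there are $O(n)$ rounds, and hence $O(n)$ values in $V$. So $\xi_1$ and $\xi_2$ are fired $O(n^3)$ times, and $\xi_3,\xi_4,\xi_6$ are fired $O(n)$ times. This gives $O(n^3)$ atoms in $L$ and $C$. Each firing of $\xi_5$ adds some $W(s,\ast)$, or some $U(s,e)$ for which $L(s,e)$ or $C(s,e)$ holds. Part 1 follows.

For part 2, start from $\{R(\ast),V(\ast),R(a_1),V(a_1),\dots,V(a_n)\}$ and repeat the construction in Lemma 4, omitting step 1 of each presentation. After $j$ stages we use as vertices the values $a_1,\dots,a_n$ and the $j$ rounds that these stages ended in. There are $r=n+j$ of them, and the log has $O(r^3)$ entries.

If every stage had a fooling graph on its $r$ vertices, there would be an infinite fair run. So some stage, with $r\ge n$, has none. With the log of that stage as advice, the test decides $k$-clique on $r$ vertices. The time is polynomial in $r$, with a degree that does not depend on $k$. Since $n$ was arbitrary, the claim follows. ■

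It is essential in Theorem 2 that termination is required on all instances. On a single instance one mistake can be fatal, and the threshold moves from (K) to P = NP.

**Proposition 1.** *There is a polynomial-time test whose fair runs are finite for every pair $(\Sigma,I)$ whose fair standard sequences are all finite, if and only if P = NP.*

*Proof:* If P = NP, the exact test is polynomial. Conversely, write a graph $G$ as a conjunction $G(\bar y)$ of $E$-atoms, and let $\Sigma$ consist of

$$A(x)\rightarrow\exists z\,\exists\bar y\;B(z),G(\bar y)\qquad\text{and}\qquad B(x)\rightarrow\exists y\;F(x,y),B(y).$$

Let $I$ consist of $A(a),B(a),F(a,a)$ and a triangle in $E$. Examine the first tgd first. If $G$ is not 3-colourable, the test must fire it. If $G$ is 3-colourable, then $I\models\Sigma$ and the test must discard it, since the fresh atom $B(z)$ would start an infinite $F$-chain in every fair run. So the test decides 3-colourability. ■

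## 5 Guaranteed termination at a low price

We recall c-stratification [16], in the form used in [11, Section 7]. Write $\xi'\prec\xi$ if firing a trigger of $\xi'$, active or not, can turn an instance $I$ into an instance $J$ that has an active trigger of $\xi$ which is not an active trigger on $I$. A set is *c-stratified* if every strongly connected component of $\prec$ that contains a cycle is weakly acyclic.

It is stated in [11, Section 6] that c-stratified sets belong to $\mathsf{CT}^{\sf sobl}_{\forall\forall}$. This needs a correction. Let $\xi$ be the tgd (1), which is known to lie outside that class [5]. Each of the two atoms added by a firing of $\xi$ gives a trigger that is witnessed by the same two atoms. So $\xi\not\prec\xi$, and $\{\xi\}$ is c-stratified.

The practical conclusion of [11], that these sets do not need the exact test, is nevertheless right.

**Theorem 4.** *For every $\varepsilon>0$ there is a test $T$, running in time $O(N^{1+\varepsilon})$, such that $\mathsf{CT}^T_{\forall\forall}$ contains $\mathsf{CT}^{\sf sobl}_{\forall\forall}$, all c-stratified sets, and all guarded sets in $\mathsf{CT}^{\sf std}_{\forall\forall}$.*

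*Proof:* The *origin* of a derived atom is the firing that first added it. For a trigger $\tau$, let $K(\tau)$ consist of its body atoms, together with the instantiated bodies and heads of their origins. The size of $K(\tau)$ is bounded in terms of $\Sigma$.

The test runs three procedures, each cut off after $N^{1+\varepsilon}$ steps. It discards $\tau$ if one of them succeeds.

- (a) Look for an equivalent trigger that has been fired.
- (b) Look for a witness inside $K(\tau)$.
- (c) Decide whether there is a witness by the algorithm of [9], which takes linear time for a fixed query on instances of bounded treewidth.

Suppose there is an infinite fair $T$-run with $\Sigma$. Procedures (a) and (b) take quasi-linear time for fixed $\Sigma$, so after some point they are never cut off. Let $I_m$ be the instance at that point. From now on, "firing" refers to the later firings only. These have pairwise inequivalent triggers, so $\Sigma\notin\mathsf{CT}^{\sf sobl}_{\forall\forall}$.

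If $\Sigma$ is guarded, the treewidth of all instances in the run is bounded in terms of $\Sigma$ and the initial instance [3]. So eventually (c) is never cut off either, and $T$ is exact. By Lemma 1, $\Sigma\notin\mathsf{CT}^{\sf std}_{\forall\forall}$.

It remains to show that $\Sigma$ is not c-stratified. Let $\prec^+$ be the transitive closure of $\prec$.

*Claim. If a firing of $\xi$ uses a body atom outside $I_m$ whose origin is a firing of $\xi'$, then $\xi'\prec^+\xi$.*

We use induction on time. Let $\tau$ be the trigger of $\xi$ being fired. Call a firing *foreign* if its tgd is not a $\prec^+$-predecessor of $\xi$. By the induction hypothesis, earlier non-foreign firings use no atom of foreign origin. Hence the atoms they add contain no null created by a foreign firing.

Suppose that some body atom of $\tau$ has a foreign origin. Let $\sigma$ be the latest such origin, and $\xi'$ its tgd. Every body atom of $\tau$ whose origin is not $\sigma$ lies in $I_m$, or has a non-foreign origin, or is older than $\sigma$. In each case it contains no null created by $\sigma$.

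Let $I$ consist of these atoms and the body atoms of $\sigma$. Firing $\sigma$ on $I$ gives an instance $J\subseteq K(\tau)$ that contains the whole body of $\tau$. Now $\tau$ is not a trigger on $I$, and it is active on $J$ because (b) found no witness. So $\xi'\prec\xi$, although $\sigma$ is foreign. This proves the claim.

Choose a component $\mathcal C$ of $\prec$ that is fired infinitely often, such that no other component preceding it is. Let $B$ consist of $I_m$ and the atoms whose origins lie in those preceding components. Then $B$ is finite. By the claim, it contains no null created by $\mathcal C$, and the firings of $\mathcal C$ use only atoms of $B$ and atoms added by $\mathcal C$. They therefore form an infinite semi-oblivious sequence with $\mathcal C$ on $B$, so $\mathcal C$ is not weakly acyclic.

Moreover $\mathcal C$ contains a cycle. Otherwise, by the claim, its firings would use atoms of $B$ only, and there would be finitely many of them. Hence $\Sigma$ is not c-stratified. ■

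## 6 Termination on some branch

For sets in $\mathsf{CT}^{\sf std}_{\forall\exists}$ the difficulty lies in the order. A *scheduler* is an algorithm that receives $\Sigma$ and the log of a standard sequence, of total size $N$, and returns an active trigger whenever there is one.

Every $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\exists}$ has a scheduler that always terminates: search for a shortest terminating continuation and return its first trigger. The cost of this cannot be bounded.

**Theorem 5.** *For every positive computable function $g$ there is a set $\Sigma\in\mathsf{CT}^{\sf std}_{\forall\exists}$ such that every scheduler for $\Sigma$ with running time $O(g(N))$ produces an infinite sequence on some instance.*

**The reduction.** A counter machine $M$ has $m$ counters and one instruction for each state. The instruction is an increment, a zero test with decrement in the nonzero case, a choice between two states, or halt. We call $M$ *weakly halting* if from every configuration, reachable or not, some computation halts.

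An atom $K_p(t,\bar a)$ says that the *token* $t$ is in state $p$ with counters $\bar a$. The atom $B(a,b)$ says that $b$ is one below $a$, the atom $Z(a)$ that $a$ is zero, and $F(t)$ that $t$ is finished.

The set $\Sigma_M$ has full tgds that add $F(\ast)$, collect $\ast$ and all values in a relation $\mathit{Dom}$, and close a relation $B^+\supseteq B$ under transitivity. For all $p$ and $i$ it also has

$$\begin{aligned}
\mathit{Dom}(a_1),\dots,\mathit{Dom}(a_m)&\rightarrow K_p(\ast,\bar a),\\
\mathit{Dom}(a)&\rightarrow B(\ast,a),\\
K_p(t,\bar a),B^+(a_i,x),B^+(x,x)&\rightarrow F(t).
\end{aligned}$$

The last tgd disposes of cyclic instances, much as the saturation rules of [11] do. Each transition from a state $p$ to a state $p'$ gives a pair $(\gamma,\delta)$ as follows, where $i$ is the counter concerned.

| Transition | $\gamma$ | $\delta$ |
|---|---|---|
| increment | $K_p(t,\bar a)$ | $K_{p'}(t',\bar a[i:=b]),\ B(b,a_i)$ |
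| zero | $K_p(t,\bar a),\ Z(a_i)$ | $K_{p'}(t',\bar a)$ |
| decrement | $K_p(t,\bar a),\ B(a_i,b)$ | $K_{p'}(t',\bar a[i:=b])$ |
| choice | $K_p(t,\bar a)$ | $K_{p'}(t',\bar a)$ |

Let $\bar u$ be the variables of $\delta$ that are not in $\gamma$, and let $\delta^\ast$ be $\delta$ with these replaced by $\ast$. The set $\Sigma_M$ contains the *move*

$$\gamma,F(\ast),\delta^\ast\rightarrow\exists\bar u\;F(t),\delta .$$

A trigger of a move is active exactly when $F(t)$ is absent. Once the instance is closed under the full tgds, every match of $\gamma$ gives a trigger.

**Lemma 5.** *If $M$ is weakly halting, then $\Sigma_M\in\mathsf{CT}^{\sf std}_{\forall\exists}$.*

*Proof:* Start from any instance, and close it under the full tgds initially and after each move. Call a token *live* if it has an active move. No $B$-cycle is reachable from the counters of an unfinished token. In particular none of these counters is $\ast$, since $B(\ast,\ast)$ holds.

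Later steps add no $Z$-atom. They add no $B$-atom or $K_p$-atom whose first argument is an existing value other than $\ast$. So a token that is not live never becomes live, and it suffices to show that we can lower the number of live tokens.

Take an active move, with atom $K_p(t,\bar a)$. From each $a_i$ follow some $B$-path up to the first value that is in $Z$ or has no outgoing edge. The state $p$ and the lengths of these finite paths form a configuration of $M$. Take a halting computation from it. Perform its transitions as moves for as long as the current token is live, lengthening and shortening the paths accordingly.

The required move always exists. The only case to check is a zero test on an empty path. There the counter is in $Z$ or has no outgoing edge, and in the second case some move applies only if it is also in $Z$.

Each move finishes the current token and creates one new token. The computation is finite, so we reach a token that is not live, and the number of live tokens has dropped by one. ■

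*Proof of Theorem 5:* Let $\varphi_j$ be the binary partial recursive function with index $j$. Let $M_j$ be the following machine, with counters $e,n,c$ and auxiliary counters. The use of a clock to ensure halting from arbitrary configurations goes back to Davis [6].

1. Choose a bit $b$, and set $c:=0$.
2. Increase $c$. Clear the auxiliary counters, and simulate $c$ steps of the computation of $\varphi_j(e,n)$ on copies of $e$ and $n$. If it has not finished, repeat line 2.
3. If the result is $b$, halt. Otherwise increase $n$ and go to line 1.

Clearing, copying and the clocked simulation each count a counter down. So from any configuration $M_j$ halts or reaches the beginning of line 1 or 2, and from there it behaves as described. If $\varphi_j$ is total with values in $\{0,1\}$, the right bit can be chosen at the next visit to line 1. In that case $M_j$ is weakly halting.

Let $I_e$ consist of $Z(b_0)$, the chain $B(b_1,b_0),\dots,B(b_e,b_{e-1})$, and one token in the initial state. Its first counter is $b_e$ and its other counters are $b_0$.

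In a standard sequence with $\Sigma_{M_j}$ on $I_e$, exactly one token other than $\ast$ is unfinished at any time. Each of its counters has a unique $B$-path, which ends in $b_0$. Hence the moves follow a single computation of $M_j$, with finitely many full steps between two moves. The sequence can end only when this computation has halted.

Define a partial recursive function $f(j,e,n)$ as follows. Read $e$ as a pair of a program and a constant $C$. Use the program as a scheduler for $\Sigma_{M_j}$ on $I_e$, cutting off each call after $C\cdot g(N)$ steps. When it makes its $(n+1)$-st choice of a bit, return the other bit. Return 0 if before that a call is cut off, a call does not return an active trigger, or the sequence ends.

By the recursion theorem there is a $j$ with $\varphi_j(e,n)=f(j,e,n)$ for all $e,n$. This function is total, by induction on $n$. Indeed, if $\varphi_j(e,n')$ is defined for all $n'<n$, then only finitely many moves can precede the $(n+1)$-st choice, so the simulation ends. By Lemma 5, $\Sigma=\Sigma_{M_j}$ belongs to $\mathsf{CT}^{\sf std}_{\forall\exists}$.

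Now let $e$ code a scheduler for $\Sigma$ together with a valid constant for its running time. On $I_e$ its $(n+1)$-st bit differs from $\varphi_j(e,n)$, for every $n$. So the machine never halts, and the sequence is infinite. ■

The last class cannot be reached by any test and any order. The tgd $R(x)\rightarrow\exists z\;R(z),S(x)$ is in $\mathsf{CT}^{\sf core}_{\forall\forall}$ [11]. In any run from $\{R(a)\}$ the newest value in $R$ is not in $S$, so an active trigger always remains.

## 7 Conclusions

We asked whether the additional termination of the standard chase has to be paid for with an expensive step. For tests that decide each trigger on the spot, and for termination on all instances under all fair orders, it has to be exactly when (K) fails. Neither inexact answers nor access to the history lowers the exponent on the sets $\Sigma_q$. The c-stratified sets and the terminating guarded sets avoid this cost, while for termination on some branch no computable bound suffices for a scheduler of the standard chase.

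Our lower bounds give the algorithm one of two freedoms. In Section 4 it chooses the test and an adversary chooses the order. In Section 6 it chooses the order but fires only active triggers. An algorithm with both freedoms may be able to gain time by firing harmless redundant triggers, and we do not know what termination costs in that setting. It is also open whether the lower bound of Theorem 2 holds when the order is required to be breadth-first.
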